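\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Solve}{Solve}

\title{Proximal Newton-type methods of optimal order\\ for composite functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

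\begin{document}
\maketitle

\begin{abstract}
The proximal Newton method evaluates the gradient and the Hessian at one
point per iteration, and it converges quadratically. We show that the same
information supports a higher order of convergence, and we find the best one.
If the smooth part of a composite function on $\reals^n$ has a Lipschitz third
derivative, an inexact proximal Newton-type method that reuses its old Hessians
converges with order $\rho>2$, where $\rho^{n+1}=2\rho^n+1$. A matching lower
bound holds for all deterministic methods, in every dimension. Strong convexity
can be replaced by a Kurdyka--\L{}ojasiewicz inequality with exponent $1/2$, and
convergence remains superlinear for every exponent below the sharp threshold
$3/4$. If the gradient and the Hessian may be evaluated at different points, a
variant of the method has order greater than $1+\sqrt2$ in every dimension.
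\end{abstract}

\section{Introduction}
\label{sec:intro}

Regularized estimation and optimization over convex sets both lead to the
\emph{composite problem}
\begin{equation}
  \minimize_{x\in\reals^n}\ f(x):=g(x)+h(x),
  \label{eq:problem}
\end{equation}
in which $g$ is smooth and $h$ is convex with an inexpensive proximal mapping.
When the derivatives of $g$ dominate the cost, a method should be judged by the
accuracy it obtains from a given number of their evaluations.

Lee, Sun, and Saunders \cite{LSS} proved that the proximal Newton method
converges quadratically when $g$ is strongly convex. Later work has weakened
their hypotheses considerably, but the order has remained two. We raise the
order without evaluating any additional derivatives, and we prove that the new
order cannot be raised further.

The rest of this section reviews earlier work and lists our results. Section
\ref{sec:methods} describes the methods, section \ref{sec:convergence} proves
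their rates of convergence, and section \ref{sec:lower} proves the lower bounds.

\textbf{Notation:} Norms are Euclidean norms or the operator norms they induce,
and $\norm{d}_V=(d^TVd)^{1/2}$. We write $\partial f=\nabla g+\partial h$ and
call $x$ \emph{stationary} if $0\in\partial f(x)$. A sequence converges to
$x^\star$ \emph{with order} $\rho>1$ if
\[
  \norm{x_k-x^\star}\le\exp(-c\rho^k)
\]
for some $c>0$ and all large $k$. Its R-order is then at least $\rho$.

\subsection{Proximal Newton methods}

The analysis in \cite[section 3]{LSS} assumes that $g$ is strongly convex and
has a Lipschitz gradient and Hessian. It gives
$\norm{x_{k+1}-x^\star}=O(\norm{x_k-x^\star}^2)$ when the subproblems are solved
exactly, and linear or superlinear convergence when they are solved inexactly.
Strong convexity has since been replaced by conditions of the following kind.

\begin{definition}
\label{def:KL}
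Let $0<q\le1$. The function $f$ satisfies $\mathrm{KL}(q)$ at
$x^\star\in\dom h$ if there are $\kappa,r>0$ such that
\begin{equation}
  f(x)-f(x^\star)\le\kappa\dist(0,\partial f(x))^{1+q}
  \label{eq:KL}
\end{equation}
whenever $\norm{x-x^\star}\le r$ and $f(x^\star)<f(x)<f(x^\star)+r$.
\end{definition}

This is the Kurdyka--\L{}ojasiewicz inequality with exponent $1/(1+q)$. If $f$
is convex with solution set $X^\star$, then
$f(x)-\min f\le\dist(0,\partial f(x))\dist(x,X^\star)$. Hence $\mathrm{KL}(q)$
follows from the H\"olderian error bound
$\dist(x,X^\star)\le\kappa\dist(0,\partial f(x))^q$. In particular, strong
convexity and the Luo--Tseng error bound each imply $\mathrm{KL}(1)$.

Yue, Zhou, and So \cite{YZS} obtained orders up to two under the Luo--Tseng
bound. Mordukhovich et al.\ \cite{MYZZ} obtained superlinear convergence for
$q>1/2$, and Qian and Pan \cite{QP} cover the same range for nonconvex problems.
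The most recent analysis we know is that of Lee and Wright \cite{LW}, which also
treats generalized equations and Hessians that are not Lipschitz. For $q\le1$,
the orders in these papers are at most $2q$. Doikov, Mishchenko, and Nesterov
\cite{DMN} make use of a $\nu$-H\"older third derivative. Their regularized
Newton method converges superlinearly when $g$ is convex and $f$ is uniformly
convex of degree less than $3+\nu$. This is a special case of $\mathrm{KL}(q)$
with $q>1/(2+\nu)$ in which the minimizer is unique.

\subsection{Methods of higher order}

Orders above two are usually obtained from more information, namely third
derivatives \cite{DN} or several gradients per iteration \cite{OR}. The method
of King \cite{King} and Werner \cite{Werner} for smooth nonsingular equations is
an exception. It evaluates the residual and the Jacobian once each per
iteration, at two different points, and has order $1+\sqrt2$.

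In one variable, higher orders can also be obtained by interpolating old data
\cite{Traub}. In several variables, the old points may say nothing about the
direction of the next step. The classical rates for secant methods therefore
assume that the iterates stay in general position \cite{OR}, and Wo\'zniakowski
\cite{Woz} showed that memory does not raise the maximal order of stationary
iterations when the earlier points may lie in arbitrary position. There are
quasi-Newton methods that need no such assumption and have orders between one
and two, depending on the dimension \cite{SGW,KMT}. Schnabel and Frank \cite{SF}
built higher-order models from past iterates. Closest to our construction are
the secant updates for third derivatives of Welzel and Hauser \cite{WH}, who
study the accuracy of the approximations, and the global complexity bounds of
Cartis, Jerad, and Welzel \cite{CJW} for methods that use such updates. We know
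of no earlier determination of the best local order attainable from gradients
and Hessians in $\reals^n$.

Suppose the third derivative of $g$ is $\nu$-H\"older, where $\nu=0$ stands for
the smoothness assumed in \cite{LSS}. Let $\rho(n,q,\nu)$ be the positive root
of
\begin{equation}
  \rho^{n+1}=q\,(2\rho^n+\nu).
  \label{eq:rho}
\end{equation}
This root exceeds $1$ exactly when $q>1/(2+\nu)$, and it exceeds $2q$ whenever
$\nu>0$. We prove the following.
\begin{enumerate}
\item A method that evaluates $\nabla g$ and $\nabla^2g$ at one point per
  iteration converges with order $\rho(n,q,\nu)$ under $\mathrm{KL}(q)$, for
  every $q>1/(2+\nu)$. If $q=1$ and $\nu>0$, it also satisfies
  $\norm{x_{k+1}-x^\star}=o(\norm{x_k-x^\star}^2)$ (Theorem \ref{thm:one}). The
  function $g$ may be nonconvex, the solutions need not be isolated, and nothing
  is assumed about the directions of the steps.
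\item For every $n$ and $\nu$, no deterministic method that uses this
  information has order greater than $\rho(n,1,\nu)$, even when $g$ is strongly
  convex (Theorem \ref{thm:lower}). At $q=1/(2+\nu)$, no such method is always
  superlinear (Proposition \ref{prop:threshold}).
\item If $q=\nu=1$ and the one gradient and one Hessian are evaluated at
  different points, an order greater than $1+\sqrt2$ is attained in every
  dimension (Theorem \ref{thm:two}).
\end{enumerate}
Since $\rho(n,1,0)=2$, the second result also shows that some smoothness beyond
that in \cite{LSS} is necessary for any improvement of the order.

Several of our tools come from elsewhere. The error bound for regularized least
squares and the telescoping of determinants are adapted from the analysis of
linear bandits \cite{APS}. The finite length argument is that of Attouch, Bolte,
and Svaiter \cite{ABS}. Matching the accuracy of a subproblem to the accuracy of
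its model is the principle behind the forcing terms of \cite{EW,LSS}, and
Rebjock and Boumal \cite{RB} showed that early termination of an inner solver
can preserve fast convergence near nonisolated minimizers. The lower bounds use
resisting oracles in the sense of Nemirovsky and Yudin \cite{NY}. Earlier lower
bounds for second-order methods on strongly convex functions \cite{NY,ASS}
contain a term of size $\log\log(1/\epsilon)$; Theorem \ref{thm:lower} gives its
exact coefficient for composite problems in fixed dimension.

\section{Proximal Newton-type methods with memory}
\label{sec:methods}

We fix $\nu\in[0,1]$. The following assumption is in force in sections
\ref{sec:methods} and \ref{sec:convergence}.

\begin{assumption}
\label{asu}
The function $h$ is closed, proper, and convex, and $f$ is bounded below. The
maps $\nabla g$ and $\nabla^2g$ are Lipschitz on $\reals^n$ with constants $L_1$
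and $L_2$. If $\nu>0$, then $g$ is three times differentiable and
$\norm{D^3g(x)-D^3g(y)}\le L_3\norm{x-y}^\nu$ for all $x,y$.
\end{assumption}

If $\nu>0$, let $\cT_x[d]$ be the derivative of $\nabla^2g$ at $x$ in the
direction $d$. If $\nu=0$, put $\cT_x=0$ and $L_3=L_2$. In both cases $\cT_x$ is
linear, $\norm{\cT_x[d]}\le L_2\norm d$, and
\begin{equation}
  \norm{\nabla^2g(z)-\nabla^2g(y)-\cT_x[z-y]}
  \le L_3\norm{z-y}\max\{\norm{y-x},\norm{z-x}\}^\nu .
  \label{eq:taylor}
\end{equation}
The methods use $\nu$ and two positive constants $M\ge L_1$ and
$\beta\ge L_2+2L_3$. They do not use $q$ or $\kappa$.

\subsection{Inexact proximal gradient steps}

Let $\prox_h(x)=\argmin_y\,h(y)+\frac12\norm{y-x}^2$. For an estimate $v$ of
$\nabla g(y)$, define the composite gradient steps
\[
  G(y;v):=M\bigl(y-\prox_{h/M}(y-v/M)\bigr),\qquad G(y):=G(y;\nabla g(y)).
\]
A point $y$ is stationary if and only if $G(y)=0$. Proximal mappings are
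nonexpansive, so
\begin{equation}
  \norm{G(y;v)-G(y)}\le\norm{v-\nabla g(y)}.
  \label{eq:nonexp}
\end{equation}

\begin{lemma}
\label{lem:step}
Let $y\in\dom h$ and $\Delta=-G(y;v)/M$. If
$\norm{v-\nabla g(y)}\le\frac14\norm{G(y;v)}$, then
\begin{gather*}
  f(y+\Delta)\le f(y)-\tfrac M4\norm\Delta^2,\\
  \dist(0,\partial f(y+\Delta))\le\tfrac94M\norm\Delta,\qquad
  M\norm\Delta\le\tfrac43\norm{G(y)}.
\end{gather*}
\end{lemma}

\begin{proof}
By the definition of the proximal mapping, $-v-M\Delta\in\partial h(y+\Delta)$.
Thus $h(y+\Delta)\le h(y)-v^T\Delta-M\norm\Delta^2$. We add
$g(y+\Delta)\le g(y)+\nabla g(y)^T\Delta+\frac M2\norm\Delta^2$ and use
$\norm{v-\nabla g(y)}\le\frac M4\norm\Delta$ to obtain the first inequality. The
vector $\nabla g(y+\Delta)-v-M\Delta$ lies in $\partial f(y+\Delta)$ and has
norm at most $(M+\frac M4+M)\norm\Delta$, which gives the second. The third
follows from \eqref{eq:nonexp}.
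\end{proof}

\subsection{A model built from old Hessians}

Suppose the Hessian has been evaluated at $p_0,\dots,p_k$. For $j<k$, let
$s_j=p_{j+1}-p_j$ and
\begin{gather*}
  u_j=\frac{s_j}{\norm{s_j}},\qquad
  Y_j=\frac{\nabla^2g(p_{j+1})-\nabla^2g(p_j)}{\norm{s_j}},\\
  \ell_{jk}=\max\{\norm{p_j-p_k},\norm{p_{j+1}-p_k}\},\qquad
  w_{jk}=\frac{1}{\min\{j+1,\,k-j\}^2\;\ell_{jk}^{2\nu}}.
\end{gather*}
If $s_j=0$, we put $u_j=0$ and omit $j$ from all sums that involve $w_{jk}$. By
\eqref{eq:taylor},
\begin{equation}
  \norm{Y_j-\cT_{p_k}[u_j]}\le L_3\,\ell_{jk}^\nu ,
  \label{eq:noise}
\end{equation}
so the weights $w_{jk}$ favor the more accurate differences. We estimate
$\cT_{p_k}$ by
\begin{equation}
  T_k[d]:=\sum_{j<k}w_{jk}\,(u_j^TV_k^{-1}d)\,Y_j,\qquad
  V_k:=I+\sum_{j<k}w_{jk}\,u_ju_j^T .
  \label{eq:T}
\end{equation}
This is the linear map that minimizes
$\norm T_F^2+\sum_{j<k}w_{jk}\norm{T[u_j]-Y_j}_F^2$. The matrix $V_k$ records the
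directions in which the estimate can be trusted.

\begin{lemma}
\label{lem:T}
For every $d$, we have
$\norm{T_k[d]-\cT_{p_k}[d]}\le\beta\norm d_{V_k^{-1}}$.
\end{lemma}

\begin{proof}
Let $e=V_k^{-1}d$. Then $d=e+\sum_jw_{jk}(u_j^Te)u_j$, and so
\[
  T_k[d]-\cT_{p_k}[d]
  =-\cT_{p_k}[e]+\sum_jw_{jk}(u_j^Te)\bigl(Y_j-\cT_{p_k}[u_j]\bigr).
\]
By \eqref{eq:noise} and the Cauchy--Schwarz inequality, the norm of the right
side is at most
\[
  \Bigl(L_2^2+L_3^2\sum_jw_{jk}\ell_{jk}^{2\nu}\Bigr)^{1/2}
  \Bigl(\norm e^2+\sum_jw_{jk}(u_j^Te)^2\Bigr)^{1/2}.
\]
The first factor is at most $\beta$ because
$\sum_jw_{jk}\ell_{jk}^{2\nu}\le2\sum_{i\ge1}i^{-2}<4$. The second equals
$\norm e_{V_k}=\norm d_{V_k^{-1}}$.
\end{proof}

Given $\nabla g(x)$, we predict $\nabla g(y)$ from an estimate of the Hessian
halfway between $x$ and $y$. The prediction and its error bound are
\begin{align}
  F_k(x,y)&:=\nabla g(x)+\Bigl(\nabla^2g(p_k)
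     +T_k\bigl[\tfrac{x+y}2-p_k\bigr]\Bigr)(y-x),
  \label{eq:F}\\
  E_k(x,y)&:=\beta\norm{y-x}\Bigl(\norm{\tfrac{x+y}2-p_k}_{V_k^{-1}}
     +\max\{\norm{x-p_k},\norm{y-p_k}\}^{1+\nu}\Bigr).
  \label{eq:E}
\end{align}
Neither requires a new evaluation of $g$ or its derivatives.

\begin{lemma}
\label{lem:model}
For all $x$ and $y$, we have $\norm{F_k(x,y)-\nabla g(y)}\le E_k(x,y)$.
\end{lemma}

\begin{proof}
We have $\nabla g(y)=\nabla g(x)+\bar H(y-x)$, where $\bar H$ is the average of
$\nabla^2g$ over the segment $[x,y]$. By \eqref{eq:taylor},
$\norm{\nabla^2g(z)-\nabla^2g(p_k)-\cT_{p_k}[z-p_k]}\le
L_3\norm{z-p_k}^{1+\nu}$. Averaging over $z\in[x,y]$ gives
\[
  \norm{\bar H-\nabla^2g(p_k)-\cT_{p_k}\bigl[\tfrac{x+y}2-p_k\bigr]}
  \le L_3\max\{\norm{x-p_k},\norm{y-p_k}\}^{1+\nu}.
\]
We now apply Lemma \ref{lem:T} with $d=\frac{x+y}2-p_k$.
\end{proof}

\subsection{An adaptive stopping condition}

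Our subproblem is to find $y$ with $0\in F_k(x,y)+\partial h(y)$. When $p_k=x$
and $T_k=0$, this is the optimality condition of the proximal Newton subproblem
in \cite{LSS}. We solve it only to the accuracy of the model, that is, until
\begin{equation}
  \norm{G(y;F_k(x,y))}\le4E_k(x,y).
  \label{eq:stop}
\end{equation}
The procedure $\Solve_k(x,y)$ keeps $x$ fixed and repeats the update
\[
  y\leftarrow y-G(y;F_k(x,y))/M
\]
as long as \eqref{eq:stop} fails. It then returns $y$.

\begin{lemma}
\label{lem:solve}
Suppose $x,y\in\dom h$ and $f(y)\le f(x)$. Every step of $\Solve_k(x,y)$
satisfies the hypothesis of Lemma \ref{lem:step}. The procedure terminates, and
its output $y'$ satisfies
\begin{equation}
  \norm{G(y')}\le5E_k(x,y').
  \label{eq:output}
\end{equation}
If $y=x$ and $x$ is not stationary, at least one step is taken.
\end{lemma}

\begin{proof}
A step is taken only when \eqref{eq:stop} fails, so the first claim follows from
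Lemma \ref{lem:model}. Suppose the procedure generates an infinite sequence
$y^0=y,y^1,\dots$. Since $f$ is bounded below, Lemma \ref{lem:step} shows that
the steps tend to zero. Since \eqref{eq:stop} always fails, $E_k(x,y^i)\to0$.
But $E_k(x,y^i)\ge\frac\beta4\norm{y^i-x}^{2+\nu}$, so $y^i\to x$. Lower
semicontinuity gives $f(x)\le\lim_if(y^i)<f(y)\le f(x)$, a contradiction.

Inequality \eqref{eq:output} follows from \eqref{eq:nonexp}, \eqref{eq:stop},
and Lemma \ref{lem:model}. The last claim holds because $E_k(x,x)=0$ and
$F_k(x,x)=\nabla g(x)$.
\end{proof}

\begin{algorithm}
\caption{Proximal Newton-type methods with memory}
\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\dom h$
\State Set $y_0=p_0=x_0$. Evaluate $\nabla g(x_0)$ and $\nabla^2g(p_0)$.
\For{$k=0,1,2,\dots$, until $G(x_k)=0$}
\State Form $V_k$ and $T_k$ from \eqref{eq:T}.
\State Set $x_{k+1}=\Solve_k(x_k,y_k)$ and evaluate $\nabla g(x_{k+1})$.
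\State Set $y_{k+1}=\begin{cases}
   x_{k+1}&\text{(one-point method)},\\
   \Solve_k(x_{k+1},x_{k+1})&\text{(two-point method)}.\end{cases}$
\State Set $p_{k+1}=\frac12(x_{k+1}+y_{k+1})$ and evaluate $\nabla^2g(p_{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

Both versions of Algorithm \ref{alg} evaluate one gradient and one Hessian per
iteration. In the one-point method $p_k=x_k$, as in the proximal Newton method.
The two-point method places the Hessian at the predicted midpoint of the next
step, which is the idea of King and Werner.

Iteration $k\ge1$ stores $O(k)$ matrices and factors $V_k$ once. Each inner step
costs $O(kn^2)$ operations and one proximal mapping. If $f$ is strongly convex
with constant $\mu$, then $f(x)-\min f\le\dist(0,\partial f(x))^2/(2\mu)$, and
by Lemma \ref{lem:step} each inner step divides $f-\min f$ by at least
$1+8\mu/(81M)$. The whole run then takes $O((M/\mu)\log(1/\epsilon))$ inner
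steps to reach accuracy $\epsilon$, which is the usual bound for the proximal
gradient method.

\section{Convergence of the methods}
\label{sec:convergence}

Section \ref{sec:global} treats both methods from an arbitrary starting point.
Sections \ref{sec:one} and \ref{sec:two} establish their orders. We assume
throughout that Algorithm \ref{alg} does not stop, since otherwise it has found
a stationary point.

\subsection*{Notation}
The \emph{path} $z_0=x_0,z_1,z_2,\dots$ consists of $x_0$ and the points
produced by all the inner steps, in order, and $\Delta_i=z_{i+1}-z_i$. The
points $x_0,y_0,x_1,y_1,\dots$ lie on the path in this order. By Lemma
\ref{lem:solve}, at least one step separates $x_k$ from $x_{k+1}$, and every
$\Delta_i$ is a nonzero step to which Lemma \ref{lem:step} applies. In this
section $C$ denotes a constant that may change from line to line. It may depend
on the problem and the run, but not on any iteration index.

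\subsection{Global convergence}
\label{sec:global}

The next result follows the pattern of \cite{ABS}. We give the proof because we
need the estimate \eqref{eq:length}.

\begin{theorem}
\label{thm:global}
For both methods, $f(x_k)$ is strictly decreasing,
$\dist(0,\partial f(x_k))\to0$, and every cluster point $x^\star$ of $\{x_k\}$
is stationary. If $f$ satisfies $\mathrm{KL}(q)$ at such a point $x^\star$, then
the path converges to $x^\star$, and for all large $i$,
\begin{equation}
  \sum_{j\ge i}\norm{\Delta_j}\le C\norm{G(z_i)}^q .
  \label{eq:length}
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:step}, $f(z_i)$ is strictly decreasing, $\Delta_i\to0$, and
$\dist(0,\partial f(z_i))\to0$. Along a subsequence with $x_k\to x^\star$, there
are therefore $\zeta_k\in\partial h(x_k)$ with $\zeta_k\to-\nabla g(x^\star)$.
We pass to the limit in $h(y)\ge h(x_k)+\zeta_k^T(y-x_k)$. By lower
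semicontinuity, $-\nabla g(x^\star)\in\partial h(x^\star)$, and the choice
$y=x^\star$ shows that $h(x_k)\to h(x^\star)$ along the subsequence. Thus
$x^\star$ is stationary, and $\delta_i:=f(z_i)-f(x^\star)$ is positive and
decreases to zero.

Now assume $\mathrm{KL}(q)$ and let $\tau=q/(1+q)$. Suppose $i\ge1$,
$\delta_i<r$, and $\norm{z_i-x^\star}\le r$. By \eqref{eq:KL} and Lemma
\ref{lem:step},
\begin{equation}
  \delta_i^{1-\tau}\le C\norm{\Delta_{i-1}}.
  \label{eq:gap}
\end{equation}
Since $t\mapsto t^\tau$ is concave, there is a constant $C_1$ such that
\[
  \delta_i^\tau-\delta_{i+1}^\tau
  \ge\tau\delta_i^{\tau-1}\,\frac M4\norm{\Delta_i}^2
  \ge\frac{\norm{\Delta_i}^2}{C_1\norm{\Delta_{i-1}}}.
\]
The inequality between the arithmetic and geometric means gives
$2\norm{\Delta_i}\le\norm{\Delta_{i-1}}+C_1(\delta_i^\tau-\delta_{i+1}^\tau)$.
As long as $z_i,\dots,z_l$ are within distance $r$ of $x^\star$, we may sum
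these inequalities to obtain
\begin{equation}
  \sum_{j=i}^{l}\norm{\Delta_j}\le\norm{\Delta_{i-1}}+C_1\delta_i^\tau .
  \label{eq:partial}
\end{equation}
Because $x^\star$ is a cluster point, some $i$ satisfies $\delta_i<r$ and
$\norm{z_i-x^\star}+\norm{\Delta_{i-1}}+C_1\delta_i^\tau\le r$. By
\eqref{eq:partial} and induction on $l$, all later points of the path are within
distance $r$ of $x^\star$. Hence the path has finite length and converges to
$x^\star$. For large $i$, \eqref{eq:partial} and \eqref{eq:gap} at the index
$i+1$ give
\[
  \sum_{j\ge i}\norm{\Delta_j}\le2\norm{\Delta_i}+C_1\delta_{i+1}^\tau
  \le C\norm{\Delta_i}^q,
\]
since $\tau/(1-\tau)=q\le1$. The last inequality of Lemma \ref{lem:step} now
yields \eqref{eq:length}.
\end{proof}

A cluster point exists whenever $\{x:f(x)\le f(x_0)\}$ is bounded. In
particular, if $g$ is strongly convex, the theorem applies with $q=1$ from every
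starting point.

\subsection{Local convergence of the one-point method}
\label{sec:one}

For the rest of section \ref{sec:convergence}, we assume that $f$ satisfies
$\mathrm{KL}(q)$ at a cluster point $x^\star$ of $\{x_k\}$. Let $R_k$ be the
length of the path from $x_k$ onward. The numbers $R_k$ are positive and
decrease to zero. The points $x^\star$ and $x_i,y_i,p_i$ ($i\ge k$) lie in the
closed convex hull of that part of the path, so any two of them are within
distance $R_k$ of each other. In particular,
\begin{equation}
  \norm{x_k-x^\star}\le R_k,\qquad\norm{s_k}\le R_k,\qquad\ell_{jk}\le R_j .
  \label{eq:diam}
\end{equation}

Let $m\in\{1,\dots,n\}$ be such that the path eventually stays in an affine
subspace of dimension $m$. One can always take $m=n$, but the nonsmooth part
often permits a smaller value. For example, let $h=\lambda\norm\cdot_1$. The
gradient estimates used along the path converge to $\nabla g(x^\star)$, so soft
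thresholding eventually sets to zero every coordinate $i$ with
$|\nabla_ig(x^\star)|<\lambda$. We may then take $m$ to be the number of
remaining coordinates.

We measure the uncertainty of $T_k$ along the next difference $s_k$ by
\[
  \theta_k:=\norm{u_k}_{V_k^{-1}}+R_k^\nu .
\]
A single $\theta_k$ may be large, because $u_k$ may point in an unexplored
direction. The first of our two auxiliary results, which holds for both methods,
shows that $\theta_k$ behaves like $R_{k-m}^\nu$ on geometric average. It takes
the place of a general position assumption.

\begin{lemma}
\label{lem:volume}
There is a constant $B$, depending only on $n$, such that for all large $K$ and
all $i\ge0$,
\[
  \prod_{j=0}^{i}\theta_{K+j}\le e^{B(i+1)^2}\prod_{j=0}^{i-m}R_{K+j}^\nu ,
\]
where an empty product equals one.
\end{lemma}

\begin{proof}
Take $K$ so large that $R_K\le1$ and the vectors $u_k$, $k\ge K$, lie in a
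subspace of dimension $m$. Put
\[
  b_j=R_{K+j}^{-\nu}\,u_{K+j},\qquad W_j=I+\sum_{l=0}^{j-1}b_lb_l^T .
\]
By \eqref{eq:diam}, $w_{K+l,K+j}\ge(j-l)^{-2}R_{K+l}^{-2\nu}$ for $0\le l<j$.
Hence $V_{K+j}\succeq(j+1)^{-2}W_j$. Since
$\det W_{j+1}=(1+b_j^TW_j^{-1}b_j)\det W_j$, we obtain
\[
  \theta_{K+j}\le(j+1)R_{K+j}^\nu\bigl(\norm{b_j}_{W_j^{-1}}+1\bigr)
  \le\sqrt2\,(j+1)R_{K+j}^\nu\Bigl(\frac{\det W_{j+1}}{\det W_j}\Bigr)^{1/2}.
\]
The determinants telescope:
\begin{equation}
  \prod_{j=0}^i\theta_{K+j}\le2^{(i+1)/2}\,(i+1)!\,(\det W_{i+1})^{1/2}
  \prod_{j=0}^iR_{K+j}^\nu .
  \label{eq:telescope}
\end{equation}
Write $W_{i+1}=QQ^T$ with $Q=[\,I\ \ b_0\ \cdots\ b_i\,]$. By the Cauchy--Binet
formula, $\det W_{i+1}$ is the sum of the squares of the $n\times n$ minors of
$Q$, of which there are at most $2^{n+i+1}$. A nonzero minor uses at most $m$ of
the columns $b_j$. The bounds $\norm{b_j}\le R_{K+j}^{-\nu}$ are at least one
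and are nondecreasing in $j$. Hadamard's inequality therefore gives
\[
  (\det W_{i+1})^{1/2}\le2^{(n+i+1)/2}
  \prod_{j=\max\{0,\,i-m+1\}}^{i}R_{K+j}^{-\nu}.
\]
We substitute this bound into \eqref{eq:telescope} to finish the proof.
\end{proof}

The second auxiliary result converts an averaged inequality into a bound on each
term.

\begin{lemma}
\label{lem:recursion}
Let $\alpha_0>0$ and $\alpha_1,\dots,\alpha_N\ge0$ have sum greater than one,
and let $\rho>1$ solve $\sum_{l=0}^N\alpha_l\rho^{-l-1}=1$. For each $B>0$ there
is $A>0$ with the following property. Suppose $A\le a_0\le a_1\le\cdots$, and the
sums $S_i=a_0+\dots+a_i$, with $S_i=0$ for $i<0$, satisfy
\begin{equation}
  S_{i+1}\ge\sum_{l=0}^N\alpha_lS_{i-l}-B(i+1)^2\qquad(i\ge0).
  \label{eq:recursion}
\end{equation}
Then $\liminf_{i\to\infty}a_i/\rho^i>0$.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{theorem}
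\label{thm:one}
Let Assumption \ref{asu} hold, and let $\{x_k\}$ be generated by the one-point
method. Suppose $f$ satisfies $\mathrm{KL}(q)$ at a cluster point $x^\star$ of
$\{x_k\}$, where $1/(2+\nu)<q\le1$.
\begin{enumerate}
\item The iterates converge to $x^\star$ with order
  $\rho(m,q,\nu)\ge\rho(n,q,\nu)$.
\item If $q\ge1/2$, then
  $\norm{x_{k+1}-x^\star}=O(\norm{x_k-x^\star}^{2q})$. If in addition $\nu>0$,
  then $\norm{x_{k+1}-x^\star}=o(\norm{x_k-x^\star}^{2q})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $p_k=x_k$ and $s_k=x_{k+1}-x_k$, so \eqref{eq:E} and \eqref{eq:diam} give
$E_k(x_k,x_{k+1})\le\beta\theta_k\norm{s_k}^2$. By \eqref{eq:length} and
\eqref{eq:output}, for all large $k$,
\begin{equation}
  R_{k+1}\le C\bigl(\theta_k\norm{s_k}^2\bigr)^q\le C\theta_k^qR_k^{2q}.
  \label{eq:onestep}
\end{equation}
Take $K$ large and put $a_i=-\log R_{K+i}$, with sums $S_i$ as in Lemma
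\ref{lem:recursion}. We take logarithms in \eqref{eq:onestep}, sum over
$k=K,\dots,K+i$, and apply Lemma \ref{lem:volume}:
\[
  S_{i+1}-a_0\ge2q\,S_i+q\nu\,S_{i-m}-B'(i+1)^2 .
\]
The constant $B'$ does not depend on $K$, whereas $a_0\to\infty$ as
$K\to\infty$. For a sufficiently large $K$, Lemma \ref{lem:recursion} thus
applies with $\alpha_0=2q$, $\alpha_m=q\nu$, and all other coefficients zero.
Its root is $\rho=\rho(m,q,\nu)$, so $R_k\le\exp(-c\rho^k)$ for some $c>0$ and
all large $k$. The equation $2q/\rho+q\nu/\rho^{m+1}=1$ shows that $\rho$ is
nonincreasing in $m$. In view of \eqref{eq:diam}, this proves part 1.

Since $V_k\succeq I$, the sequence $\theta_k$ is bounded. We claim that it tends
to zero if $\nu>0$. Let $\epsilon>0$. By the bound on $R_k$ just proved, there
is $J$ such that $(j+1)R_j^\nu\le\epsilon$ for $j\ge J$. The set
$\{u_k:k\ge J\}$ is bounded, so it is covered by finitely many balls of radius
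$\epsilon$ centered at its own elements. For every large $k$ there is thus an
index $j$ with $J\le j<k$ and $\norm{u_k-u_j}\le\epsilon$. If $u_j\ne0$, then
$V_k\succeq I+w_{jk}u_ju_j^T$, and so
\[
  \norm{u_j}_{V_k^{-1}}\le w_{jk}^{-1/2}\le(j+1)R_j^\nu\le\epsilon .
\]
Hence $\norm{u_k}_{V_k^{-1}}\le2\epsilon$ for large $k$, which proves the claim.

Now let $q\ge1/2$. Either $q>1/2$, or $\nu>0$ and $\theta_k\to0$. In both cases
\eqref{eq:diam} and \eqref{eq:onestep} give
$\norm{x_{k+1}-x^\star}=o(\norm{s_k})$, so $\norm{s_k}\le2\norm{x_k-x^\star}$
for large $k$. We use \eqref{eq:onestep} once more to obtain
$\norm{x_{k+1}-x^\star}\le C\theta_k^q\norm{x_k-x^\star}^{2q}$, which proves
part 2.
\end{proof}

With $q=1$ and $\nu=0$, the theorem gives the quadratic rate of \cite{LSS} under
the hypotheses of that paper. With $q=\nu=1$, the orders for $m=1,2,3$ are about
$2.414$, $2.206$, and $2.107$, and in general $\rho-2=\rho^{-m}$. The gain is
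small when $m$ is large. Section \ref{sec:lower} shows that this cannot be
avoided if the derivatives are evaluated at one point per iteration.

\subsection{Local convergence of the two-point method}
\label{sec:two}

Evaluating the Hessian at a second point gives a gain that does not vanish as
the dimension grows.

\begin{theorem}
\label{thm:two}
Let Assumption \ref{asu} hold with $\nu=1$, and let $\{x_k\}$ be generated by
the two-point method. Suppose $f$ satisfies $\mathrm{KL}(1)$ at a cluster point
$x^\star$ of $\{x_k\}$. Then $x_k$ converges to $x^\star$ with order
$\sigma>1+\sqrt2$, where $\sigma$ is the positive root of
\[
  \sigma^{m+2}=2\sigma^{m+1}+\sigma^m+1 .
\]
\end{theorem}

\begin{proof}
Let $R_k'\le R_k$ be the length of the path from $y_k$ onward, and let $k$ be
large. We apply \eqref{eq:length} and \eqref{eq:output} to the two calls of
$\Solve_k$. In the second call, $\frac12(x_{k+1}+y_{k+1})-p_k=s_k$, so
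\begin{equation}
  R'_{k+1}\le CE_k(x_{k+1},y_{k+1})
  \le CR_{k+1}\bigl(\norm{s_k}_{V_k^{-1}}+R_k^2\bigr)
  \le CR_{k+1}R_k\theta_k .
  \label{eq:two1}
\end{equation}
In the first call, $\frac12(x_k+x_{k+1})-p_k=\frac12(x_{k+1}-y_k)$. Since
$V_k\succeq I$,
\begin{equation}
  R_{k+1}\le CE_k(x_k,x_{k+1})\le CR_k(R_k'+R_k^2).
  \label{eq:two2}
\end{equation}
In particular, $R_{k+1}\le CR_k^2\le CR_k\theta_k$. We insert this bound and
\eqref{eq:two1} into \eqref{eq:two2} at the index $k+1$:
\[
  R_{k+2}\le CR_{k+1}(R'_{k+1}+R_{k+1}^2)\le CR_{k+1}^2R_k\theta_k .
\]
Define $a_i$ and $S_i$ as in the proof of Theorem \ref{thm:one}. For $i\ge1$, we
take logarithms, sum over $k=K,\dots,K+i-1$, and apply Lemma \ref{lem:volume}:
\[
  S_{i+1}-a_0-a_1\ge2(S_i-a_0)+S_{i-1}+S_{i-1-m}-B'i^2,
\]
with $B'$ independent of $K$. Since $a_1\ge a_0$, inequality
\eqref{eq:recursion} holds with $\alpha_0=2$, $\alpha_1=\alpha_{m+1}=1$, and all
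other coefficients zero. It also holds for $i=0$, because $S_1\ge2S_0$. For
large $K$, Lemma \ref{lem:recursion} gives the order $\sigma$. Finally,
$\sigma^2-2\sigma-1=\sigma^{-m}>0$, so $\sigma>1+\sqrt2$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

A \emph{deterministic second-order method} has complete knowledge of $h$. It
chooses $x_0$, and it chooses each later point $x_k$ as an arbitrary function of
\[
  g(x_j),\quad\nabla g(x_j),\quad\nabla^2g(x_j)\qquad(0\le j<k).
\]
There is no limit on its memory or arithmetic. The one-point method is of this
kind.

Let $\cG_\nu$ be the class of $C^3$ functions $g$ on $\reals^n$ that satisfy
$I\preceq\nabla^2g\preceq3I$ and the smoothness conditions of Assumption
\ref{asu} with $L_2=L_3=1$. We fix a $C^\infty$ function $\chi$ with $\chi(x)=1$
for $\norm x\le\frac12$ and $\chi(x)=0$ for $\norm x\ge1$.

\subsection{The order of convergence}

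We construct $g$ in stages. Each stage adds a small function that is invisible
at all previous queries and moves the minimizer away from a hyperplane through
the last $n$ queries. The difficulty is that the available motion may be
parallel to that hyperplane. We overcome it with a fixed $h$ that bends the
motion at every scale. In this subsection, $C$ and the constants implicit in
$O(\cdot)$ depend only on $n$.

The first lemma supplies the invisible functions.

\begin{lemma}
\label{lem:bump}
Let $c\in\reals^n$ and $0<d\le r\le1$. Let $A$ be an affine subspace with
$\dist(c,A)\ge d$, and let $a$ be a unit vector orthogonal to the directions of
$A$. There is a $C^\infty$ function $\phi$ such that
\begin{enumerate}
\item $\phi$, $\nabla\phi$, and $\nabla^2\phi$ vanish on $A$ and on
  $\{x:\norm{x-c}\ge r\}$;
\item $\norm{D^i\phi(x)}\le Cd^{-2}r^{3-i}$ for all $x$ and $0\le i\le4$;
\item $\norm{\nabla\phi(x)-a}\le C\norm{x-c}/d$ whenever $\norm{x-c}\le d/2$.
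\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be the unit vector pointing to $c$ from the nearest point of $A$. Put
$b=\min\{\dist(c,A),r\}\in[d,r]$ and $c'=c-bu$. With $l_1(x)=u^T(x-c')$ and
$l_2(x)=a^T(x-c')$, define
\[
  P=b^{-2}\bigl(l_1^2l_2-\tfrac23(a^Tu)\,l_1^3\bigr),\qquad
  \phi(x)=P(x)\,\chi\bigl((x-c)/r\bigr).
\]
If $\dist(c,A)\le r$, then $c'\in A$ and both $l_1$ and $l_2$ vanish on $A$.
Otherwise $A$ misses the support of $\phi$. This proves property 1. The function
$P$ is a homogeneous cubic in $x-c'$ with coefficients $O(b^{-2})$, and
$\norm{x-c'}\le2r$ on the support of $\phi$. The product rule gives property 2.
Finally, $l_1(c)=b$ and $l_2(c)=b\,a^Tu$, so $\nabla P(c)=a$. For
$\norm{x-c}\le d/2$ we have $\phi=P$ and $\norm{\nabla^2P}\le C/b\le C/d$, which
gives property 3.
\end{proof}

The second lemma supplies the function that bends the motion.

\begin{lemma}
\label{lem:psi}
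There are $\eta>0$ and a $C^\infty$ function $\psi$ on $\reals^n$, with
$\norm{D^i\psi}\le1$ everywhere for $0\le i\le3$, such that
\[
  \max_{|t|\le1}\bigl|w^T\nabla\psi(x+tv)-l(t)\bigr|\ge\eta
\]
for all $x\in\reals^n$, all $v,w$ with norms in $[\frac15,1]$, and all affine
functions $l:\reals\to\reals$.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $n\ge1$ and $\nu\in[0,1]$.
\begin{enumerate}
\item There are a convex $C^2$ function $h$ on $\reals^n$ and a constant $C$
  with the following property. For every deterministic second-order method there
  is $g\in\cG_\nu$ such that the minimizer $x^\star$ of $g+h$ satisfies
  \[
    \norm{x_k-x^\star}\ge\exp(-C\rho^k)\quad\text{for all }k\ge0,
    \qquad\rho=\rho(n,1,\nu).
  \]
\item If $n\ge2$, the same holds with $h=0$ and $\rho=\rho(n-1,1,\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
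Let $m=n$ in case 1 and $m=n-1$ in case 2.

\emph{The scales and the function $h$.} Let $\gamma_k=2^{-k}\gamma$, where
$\gamma\in(0,\frac12]$ will be taken small in terms of $n$. Put $d_k=1$ for
$k<0$, and for $k\ge0$ put
\[
  r_k=d_{k-m-1},\qquad\epsilon_k=\gamma_k^2\,d_{k-1}^2\,r_k^\nu,\qquad
  d_k=\gamma_k^2\epsilon_k .
\]
Then $\sum_k\gamma_k\le1$, the sequence $d_k$ is nonincreasing, and
\begin{equation}
  d_k\le\epsilon_k\le\gamma_k^2d_{k-1},\qquad\sum_{j>k}\epsilon_j\le d_k .
  \label{eq:scales}
\end{equation}
In case 1, let
\[
  h(x)=\tfrac12\norm x^2+\sum_{j\ge0}h_j(x),\qquad
  h_j(x)=\gamma_j\epsilon_j^2\,\psi(x/\epsilon_j).
\]
The series converges uniformly with its first two derivatives, and
$0\preceq\nabla^2h\preceq2I$. This function does not depend on the method. In
case 2, we read $h$, $h_j$, and $\psi$ as zero.

\emph{The stages.} We start from $g_0(x)=\norm x^2$ and construct
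\[
  g_{k+1}=g_k-t_k\epsilon_k\phi_k,\qquad|t_k|\le1 .
\]
Let $c_k$ be the minimizer of $g_k+h$. Let $x_k$ be the point that the method
chooses when it is given the values and derivatives of $g_k$ at
$x_0,\dots,x_{k-1}$. For $j<0$, let all $x_j$ equal one fixed point at distance
$2$ from $c_0$. Let $A_k$ be the affine hull of $x_k,\dots,x_{k-m+1}$. We shall
ensure that
\begin{equation}
  \dist(c_{k+1},A_k)\ge2d_k,\qquad\norm{c_{k+1}-c_k}\le\epsilon_k
  \label{eq:invariant}
\end{equation}
for all $k\ge0$. The first inequality also holds for $k=-1$.

Suppose the stages before $k$ are complete. Choose a hyperplane $\Pi$ that
contains the $n$ points $x_k,\dots,x_{k-n+1}$, and let $e$ be its unit normal.
Then $A_k\subset\Pi$. In case 1, let $a$ be any unit vector orthogonal to
$A_{k-1}$; one exists because $\dim A_{k-1}\le n-1$. In case 2 we have
$A_{k-1}\subset\Pi$, and we take $a=e$. Let $\phi_k$ be the function of Lemma
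\ref{lem:bump} for $c_k$, $d_{k-1}$, $r_k$, $A_{k-1}$, and $a$.

The points $x_{k-1},\dots,x_{k-m}$ lie in $A_{k-1}$. For $0\le j\le k-m-1$,
\eqref{eq:scales} and \eqref{eq:invariant} give
$\norm{x_j-c_k}\ge2d_j-\sum_{i>j}\epsilon_i\ge d_j\ge r_k$. Therefore
\begin{equation}
  \phi_k,\ \nabla\phi_k,\ \nabla^2\phi_k\ \text{ vanish at }x_0,\dots,x_{k-1}.
  \label{eq:invisible}
\end{equation}
Lemma \ref{lem:bump} also gives
$\norm{D^i(\epsilon_k\phi_k)}\le C\gamma_k^2r_k^{3+\nu-i}$ for $0\le i\le4$. The
derivatives of order at most three are thus bounded by $C\gamma_k^2$, and
\[
  \epsilon_k\norm{D^3\phi_k(x)-D^3\phi_k(y)}
  \le C\gamma_k^2\min\{r_k^\nu,\ r_k^{\nu-1}\norm{x-y}\}
  \le C\gamma_k^2\norm{x-y}^\nu .
\]
Since $\sum_k\gamma_k^2\le2\gamma^2$, a small $\gamma$ ensures that all $g_k$
and their limit belong to $\cG_\nu$, however the $t_k\in[-1,1]$ are chosen.

\emph{The choice of $t_k$.} For $|t|\le1$, let $c(t)$ minimize
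$g_k-t\epsilon_k\phi_k+h$. This function is strongly convex with constant one,
and its gradient at $c_k$ is $-t\epsilon_ka$. Hence
\[
  \xi(t):=(c(t)-c_k)/\epsilon_k\quad\text{satisfies}\quad\norm{\xi(t)}\le1 .
\]
This gives the second inequality in \eqref{eq:invariant} for every $t$. By
optimality, property 3 of Lemma \ref{lem:bump}, and \eqref{eq:scales},
\begin{equation}
  \nabla(g_k+h)(c(t))-\nabla(g_k+h)(c_k)=t\epsilon_k\nabla\phi_k(c(t))
  =\epsilon_k\bigl(ta+O(\gamma_k^2)\bigr).
  \label{eq:optimality}
\end{equation}
Write $g_k+h=\Phi+h_k+\sum_{j>k}h_j$, and let $H=\nabla^2\Phi(c_k)$. Then
$I\preceq H\preceq5I$ and
$\norm{D^3\Phi}\le1+\sum_{j<k}\gamma_j/\epsilon_j\le2/d_{k-1}$. By
\eqref{eq:scales},
\[
  \nabla\Phi(c(t))-\nabla\Phi(c_k)=\epsilon_k\bigl(H\xi(t)+O(\gamma_k^2)\bigr),
  \qquad\sum_{j>k}\norm{\nabla h_j}\le d_k=\gamma_k^2\epsilon_k .
\]
With $\bar x=c_k/\epsilon_k$, equation \eqref{eq:optimality} becomes
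\[
  H\xi(t)+\gamma_k\bigl(\nabla\psi(\bar x+\xi(t))-\nabla\psi(\bar x)\bigr)
  =ta+O(\gamma_k^2).
\]
Let $v=H^{-1}a$ and $w=H^{-1}e$; their norms lie in $[\frac15,1]$. The last
equation shows that $\xi(t)=tv+O(\gamma_k)$. We substitute this into the
argument of $\nabla\psi$ and multiply the equation by $w^T$:
\begin{equation}
  e^T\xi(t)=t\,e^Tv+\gamma_kw^T\nabla\psi(\bar x)
   -\gamma_kw^T\nabla\psi(\bar x+tv)+O(\gamma_k^2).
  \label{eq:curve}
\end{equation}
Now $\dist(c(t),\Pi)=\epsilon_k|e^T\xi(t)-b|$ for a number $b$ independent of
$t$. In case 1, the first two terms on the right of \eqref{eq:curve} are affine
in $t$, so Lemma \ref{lem:psi} provides $t\in[-1,1]$ with
$|e^T\xi(t)-b|\ge\eta\gamma_k-C\gamma_k^2$. In case 2, $\psi=0$ and
$e^Tv=e^TH^{-1}e\ge\frac15$, so one of $t=\pm1$ gives
$|e^T\xi(t)-b|\ge\frac15-C\gamma_k^2$. If $\gamma$ is small, both bounds are at
least $2\gamma_k^2$. We take this $t$ as $t_k$. Then
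$\dist(c_{k+1},A_k)\ge\dist(c_{k+1},\Pi)\ge2d_k$, and stage $k$ is complete.

\emph{The limit.} Let $g=\lim_kg_k\in\cG_\nu$. By \eqref{eq:invisible}, $g$ and
$g_k$ agree to second order at $x_0,\dots,x_{k-1}$. By induction, the method
generates the points $x_k$ when it is applied to $g$. The points $c_k$ converge
and $\nabla g_k\to\nabla g$ uniformly, so their limit is the minimizer $x^\star$
of $g+h$. From \eqref{eq:scales} and \eqref{eq:invariant},
\[
  \norm{x_k-x^\star}\ge2d_k-\sum_{j>k}\epsilon_j\ge d_k .
\]
Finally, let $\rho=\rho(m,1,\nu)\ge2$ and $\lambda_k=\rho^{-k}\log(1/d_k)$.
Since $d_k=\gamma_k^4d_{k-1}^2d_{k-m-1}^\nu$,
\[
  \lambda_k=\frac2\rho\,\lambda_{k-1}+\frac\nu{\rho^{m+1}}\,\lambda_{k-m-1}
   +4\rho^{-k}\log(1/\gamma_k).
\]
The first two coefficients sum to one, and $\lambda_k=0$ for $k<0$. Hence
$\lambda_k\le4\sum_{j\ge0}2^{-j}\log(1/\gamma_j)<\infty$ for all $k$, which
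proves the theorem.
\end{proof}

The constant $C$ does not depend on the method. The bound therefore also limits
the worst-case error of any estimate of $x^\star$ formed after $k$ evaluations,
since that estimate could be used as $x_k$. Theorems \ref{thm:one} and
\ref{thm:lower} together show that the optimal order for \eqref{eq:problem} with
strongly convex $g$ is exactly $\rho(n,1,\nu)$.

\subsection{The range of exponents}

The condition $q>1/(2+\nu)$ in Theorem \ref{thm:one} cannot be relaxed, even for
convex functions of one variable. The proof is a nested interval construction of
the classical kind \cite{NY}.

\begin{proposition}
\label{prop:threshold}
Let $n=1$, $h=0$, and $q=1/(2+\nu)$. There is $\mu\in(0,1)$ with the following
property. For every deterministic second-order method, some convex $g$ satisfies
Assumption \ref{asu}, satisfies $\mathrm{KL}(q)$ at its unique minimizer
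$x^\star$, and gives $|x_k-x^\star|\ge\mu^{k+1}$ for all $k$.
\end{proposition}

\begin{proof}
Let $p=3+\nu$ and
\[
  \Theta_\pm(x)=|x|^p+\chi(x)\bigl(|x\mp4\mu|^p-|x|^p\bigr).
\]
We fix $\mu\le1/16$ so small that $\Theta_\pm''>0$ for $\frac12\le|x|\le1$. On
the compact set $\{|x|\le1,\ |x\mp4\mu|\ge\mu\}$, the function $\Theta_\pm$ is
then smooth and $\Theta_\pm''$ is positive.

Let $g_0$ equal $|x|^p$ on $[-1,1]$, be smooth with $g_0''>0$ away from zero,
and have constant second derivative for $|x|\ge2$. Put $c_0=0$. Suppose
$g_k=|x-c_k|^p$ on $I_k=[c_k-\mu^k,c_k+\mu^k]$, and let $x_k$ be the query
determined by the data of $g_k$ at $x_0,\dots,x_{k-1}$. Choose the sign in
$c_{k+1}=c_k\pm4\mu^{k+1}$ so that $|x_k-c_{k+1}|\ge4\mu^{k+1}$. Define
$g_{k+1}(x)=\mu^{kp}\Theta_\pm((x-c_k)/\mu^k)$ on $I_k$, and $g_{k+1}=g_k$
elsewhere. The interval $I_{k+1}$ lies in the middle half of $I_k$, and
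$g_{k+1}=|x-c_{k+1}|^p$ there, so the construction continues.

The intervals shrink to a point $x^\star$, and $g_k$ converges to a function $g$
with $g(x^\star)=0$. Since $x_k\notin I_{k+1}$, later stages do not change the
data at $x_k$. Thus the method generates $\{x_k\}$ on $g$, and
$|x_k-x^\star|\ge3\mu^{k+1}$.

The function $g$ is smooth away from $x^\star$. On $I_k\setminus I_{k+1}$ it
equals $g_{k+1}$, and there $\frac12\mu^{k+1}\le|x-x^\star|\le2\mu^k$. By
scaling, there are $c,C>0$ depending only on $\nu$ such that on
$I_0\setminus\{x^\star\}$,
\[
  g''(x)\ge c|x-x^\star|^{p-2},\qquad
  |g^{(i)}(x)|\le C|x-x^\star|^{p-i}\quad(0\le i\le4).
\]
It follows that $g$ is convex with unique minimizer $x^\star$, and that $g'$ and
$g''$ are Lipschitz. If $\nu>0$, then $g'''$ is $\nu$-H\"older: to compare two
points $x$ and $y$, we use the bound with $i=4$ when
$|x-y|\le\frac12|x-x^\star|$, and the bound with $i=3$ otherwise. Finally,
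$|g'(x)|\ge\frac c{p-1}|x-x^\star|^{p-1}$ on $I_0$ and $(p-1)(1+q)=p$, which
gives $\mathrm{KL}(q)$.
\end{proof}

\section{Conclusion}

The Hessians that a proximal Newton method discards contain enough information
to raise its order. With one evaluation point per iteration and a $\nu$-H\"older
third derivative, the best order for strongly convex composite problems on
$\reals^n$ is the root of $\rho^{n+1}=2\rho^n+\nu$. It is attained by a descent
method that solves its subproblems inexactly and needs only $\mathrm{KL}(1)$.

Our analysis has limits. The rates are asymptotic and assume exact arithmetic,
and we have not tested the methods numerically. Unlike the method of \cite{LW},
ours need a bound on the higher smoothness constants of $g$. We do not know
whether the order $\rho(n,q,\nu)$ is optimal for $q<1$, whether the order of the
two-point method is optimal, or whether randomization helps. For $h=0$ and
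$n\ge2$, our results place the optimal order between $\rho(n,1,\nu)$ and
$\rho(n-1,1,\nu)$.

\appendix
\section{Proofs of Lemmas \ref{lem:recursion} and \ref{lem:psi}}
\label{app}

\begin{proof}[Proof of Lemma \ref{lem:recursion}]
Let $P_0=1$, $P_i=0$ for $i<0$, and $P_{i+1}=\sum_l\alpha_lP_{i-l}$ for $i\ge0$.
By induction, $P_i\le\rho^i$. Let $\mu=(\alpha_0/\rho)^N$, and note that
$\alpha_0\le\rho$. For $0\le i\le N$ we have $P_i\ge\alpha_0^i\ge\mu\rho^i$, and
induction extends the bound $P_i\ge\mu\rho^i$ to all $i\ge0$.

The sequence $a_0P_i-B\sum_{j=1}^ij^2P_{i-j}$ agrees with $S_i$ for $i\le0$ and
satisfies \eqref{eq:recursion} with equality. Since the $\alpha_l$ are
nonnegative, it is a lower bound for $S_i$. Thus, for $i\ge0$,
\[
  S_i\ge\Bigl(\mu A-B\sum_{j\ge1}j^2\rho^{-j}\Bigr)\rho^i\ge\rho^i,
\]
provided $A$ is large enough. Both $a_i$ and $S_i$ are nondecreasing, so for
$i\ge N$, \eqref{eq:recursion} gives
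\[
  (N+1)a_{i+1}\ge S_{i+1}-S_{i-N}
  \ge\Bigl(\sum_l\alpha_l-1\Bigr)S_{i-N}-B(i+1)^2 .
\]
The claim follows because $S_{i-N}\ge\rho^{i-N}$ and $\sum_l\alpha_l>1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
Let $N=3n-2$. Choose an $N\times n$ matrix $\Omega$ whose entries are
algebraically independent over the rationals, and let $\omega_i^T$ be its rows.
We take $\psi(x)=c\sum_{i=1}^N\cos(\omega_i^Tx)$, with $c>0$ small enough for
the derivative bounds to hold.

If $Z$ is a rational $n\times N$ matrix of rank $n$, then $\det(Z\Omega)$ is a
nonzero polynomial with rational coefficients in the entries of $\Omega$. Hence
$Z\Omega$ is nonsingular. This has two consequences. First, any $n$ of the
$\omega_i$ are linearly independent. Second, if $v\ne0$, the numbers
$\omega_i^Tv$ satisfy at most $n-1$ independent rational linear relations. They
therefore span a space of dimension at least $2n-1$ over the rationals, and
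$|\omega_i^Tv|$ takes at least $2n-1$ distinct nonzero values. At least
$2(2n-1)-N=n$ of these values are taken by exactly one index. If $w\ne0$, one of
those indices also has $\omega_i^Tw\ne0$.

It follows that for all $v,w\ne0$ and all phases
$\varphi\in[0,2\pi]^N$, the function
\[
  t\mapsto-c\sum_{i=1}^N(\omega_i^Tw)\sin(\varphi_i+t\,\omega_i^Tv)
\]
contains a nonzero frequency that no other term cancels. It is nonconstant,
bounded, and analytic on $\reals$, so it is not affine on $[-1,1]$. Its uniform
distance on $[-1,1]$ from the affine functions is thus positive. This distance
is continuous in $(\varphi,v,w)$, so it has a positive minimum $\eta$ over the
compact set where $\norm v,\norm w\in[\frac15,1]$. The function
$w^T\nabla\psi(x+tv)$ is of the displayed form, with $\varphi_i=\omega_i^Tx$
modulo $2\pi$.
\end{proof}

\end{document}
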